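# Group inference for high-dimensional linear models with time-varying coefficients: a staircase of minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean coefficient curve of $m$ subjects, each observed at $n$ time points and each following its own $p$-dimensional time-varying linear model. The predictors are Gaussian and independent over time, with a well-conditioned, subject-specific precision matrix of bounded degree. The coefficients and precision entries are Hölder smooth, and the signal variance is bounded. The errors are independent of the predictors and have bounded second moments, but their temporal dependence is arbitrary. For $\log^2(np)\le\min(n,p)$ we find the minimax pointwise rate up to logarithms. When $m$ and $p$ grow polynomially in $n$ we find it up to constants, except at finitely many values of $\log m/\log p$. If $p$ is polynomially larger than $n$, the rate for the average of the subjects' curves descends a staircase: no method removes the bias of order $r+1$ until there are about $p^r$ subjects. The rate is attained in polynomial time by averaging one statistic per subject, debiased to an order that depends on $m$ and across many bandwidths. This yields group tests and a simultaneous confidence band. If the predictor graph is unrestricted and $p\ge n^2$, no polynomial number of subjects removes the first step, even when each subject has a single nonzero coefficient.

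## 1 Introduction

Suppose that $m$ independent subjects are observed at the times $t_i=i/n$, $i=1,\dots,n$, and that subject $k$ follows its own time-varying coefficient model (TVCM)

$$y_i^{(k)}=\mathbf x_i^{(k)\top}\beta^{(k)}(t_i)+e_i^{(k)},\qquad \mathbf x_i^{(k)}\in\mathbb R^p. \tag{1}$$

A group analysis concerns either the average over the subjects at hand or, for randomly sampled subjects, the population mean:

$$\bar\beta_j(t)=\frac1m\sum_{k=1}^m\beta_j^{(k)}(t),\qquad \mu_j(t)=\mathbb E\,\beta_j^{(1)}(t).$$

The usual hypothesis is $H_{0,j,t}:\mu_j(t)=0$.

Chen and He [9] constructed pointwise tests for one subject with a deterministic design, allowing heavy-tailed or long-range dependent errors. They applied the tests to dynamic brain networks and left the group problem with $p\to\infty$ open. In fixed dimension, a two-level analysis that combines subject-level estimates is equivalent to fitting the full model [2]. We ask whether a two-level analysis remains optimal in high dimensions, and what additional subjects are worth. In a network, the regression coefficients and the predictor covariance come from the same subject-specific precision matrix. We therefore leave their joint distribution across subjects unrestricted.

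For one subject, the bias corrections of [5, 24] have been localized in [3, 9, 10, 18]. Averages of debiased estimates with constant coefficients are studied in [1, 15, 19]. Their error bounds contain a second-order bias that does not decrease with $m$. Mixed-model methods [14, 17, 23] pool the subjects under the assumptions that the population coefficient is sparse and that the random effects are centered given the design. For a single mean curve of smoothness $\alpha$, with no predictors, the optimal rate is $m^{-1/2}+n^{-\alpha}$ [8]. To our knowledge, no minimax rate has been published for the group problem (1).

Let $\alpha$ be the smoothness, $\kappa=\alpha/(2\alpha+1)$ and $\Lambda=\log(np)$. Let $r$ be the largest integer not exceeding $2\alpha+1$ for which $p^{r-1}\le m$. For temporally independent Gaussian predictors with a smooth graph of bounded degree (Assumptions 1–5 below), we show that the minimax rate for $\bar\beta_j(t)$ is

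$$\psi=n^{-\alpha}+(mn)^{-\kappa}+\Lambda^{(r-1)(1-\kappa)}\Big(\frac{p^{r-1}}{mn^r}\Big)^{\kappa}+\Big(\frac\Lambda n\Big)^{(r+1)\kappa}, \tag{2}$$

and that the rate for $\mu_j(t)$ is $m^{-1/2}+\psi$. These rates are sharp up to logarithms when $\Lambda^2\le\min(n,p)$, and up to constants in all noncritical polynomial scalings. In this model there are three consequences.

- If $p\le n$, the dimension costs at most logarithms, however large $m$ is. This includes dimensions far above the local sample size $n^{2\kappa}$.
- If $p\gg n$, there are long ranges of $m$ over which new subjects do not improve $\psi$. The first is roughly $n\le m\le p$.
- A two-level analysis attains the optimal rate, but its first level must be tuned to $m$. Once $p\gg n^{2\kappa}$, every estimator that is rate optimal for an individual has worst-case bias at least of order $n^{-2\kappa}$, which averaging cannot remove.

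Our estimator belongs to the family of higher-order bias corrections [4, 12, 13, 21]. We combine a Neumann expansion on independent folds with Smolyak's rule [22] for mixing bandwidths; a related hyperbolic truncation appears in [21]. The lower bounds hide a signed path between the response and the predictor of interest. Paths with two edges underlie the single-sample bounds of [6, 20]. Here we need paths of every length up to $2\alpha+1$, an exact cancellation of all shorter pieces in the likelihood, and edge weights that vary on many time scales.

Section 2 gives the procedure and Section 3 the theorems. Section 4 lists what remains open. The proofs are in Section 5, with four lemmas in the Supplementary Material.

## 2 Method

### 2.1 Notations and Preliminary

We omit the superscript $(k)$ when dealing with one subject. Write $\mathbf u_j$ for the $j$th coordinate vector and $|\cdot|_q$ for entrywise norms. For a matrix, $\|\cdot\|_2$ is the spectral norm, and $\|\cdot\|$ is the largest absolute row or column sum. The norm $\|\cdot\|$ is submultiplicative and dominates $\|\cdot\|_2$.

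Put $\underline\alpha=\lceil\alpha\rceil-1$. The Hölder norm of a function is the largest of the sup norms of its derivatives of orders $0,\dots,\underline\alpha$ and the $(\alpha-\underline\alpha)$-Hölder constant of the last of these. For a sequence $(M_l)_{l\ge0}$, let $\nabla M_0=M_0$ and $\nabla M_l=M_l-M_{l-1}$. Set

$$R=\lfloor2\alpha\rfloor+1,\qquad h_0=(\Lambda/n)^{1/(2\alpha+1)},\qquad \delta=h_0^\alpha,\qquad N_0=nh_0=\Lambda/\delta^2 .$$

Let $\Sigma(\cdot)$ be the covariance function of the predictors and $\Theta(\cdot)=\Sigma(\cdot)^{-1}$. The constants $L\ge2$ and $d$ bound the size and the row sparsity of the parameters; see Section 3. Unless stated otherwise, $c$, $C$ and $n_0$ depend only on $(\alpha,L,d)$.

Fix $t\in[0,1]$. For any pilot estimates $\tilde\Theta$ and $\tilde\beta$, put $A=I-\tilde\Theta\Sigma(t)$ and $g=\tilde\Theta\Sigma(t)(\beta(t)-\tilde\beta)$. Since $g=(I-A)(\beta(t)-\tilde\beta)$,

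$$\beta(t)=\tilde\beta+\sum_{q=1}^rA^{q-1}g+A^r(\beta(t)-\tilde\beta). \tag{3}$$

Ordinary debiasing estimates the term $q=1$. We estimate all $r$ terms.

### 2.2 Inference algorithm

Divide the time indices into folds $f=0,\dots,R$ by their residue modulo $R+1$. Let $c_0=(R+1)(\underline\alpha+1)$ and $h_l=2^{-l}h_0$, and let $\bar J$ be the largest $l$ with $h_l\ge c_0/n$.

For $l\le\bar J$, put $b=\lfloor nh_l/c_0\rfloor$ and take $(\underline\alpha+1)b$ consecutive points of fold $f$ in $[t-h_l,t+h_l]$. Split them into $b$ interlaced progressions of $\underline\alpha+1$ points, and average the $b$ Lagrange formulas for the value at $t$. Each progression has spacing of order $h_l$. The resulting weights $w_{f,l}(i)$ therefore reproduce polynomials of degree $\underline\alpha$ and satisfy

$$\max_i|w_{f,l}(i)|\le C2^l/N_0,\qquad \sum_i|w_{f,l}(i)|\le C. \tag{4}$$

Define $\hat\Sigma_{f,l}=\sum_iw_{f,l}(i)\mathbf x_i\mathbf x_i^\top$ and $\hat{\mathbf c}_{f,l}=\sum_iw_{f,l}(i)\mathbf x_iy_i$.

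The pilots come from fold 0, by a variant of [7]. Form the matrix whose $j$th column minimizes $|\hat\Sigma_{0,0}\theta-\mathbf u_j|_\infty$ over $|\theta|_1\le dL$. Keep the entries that are among the $d$ largest in absolute value in both their row and their column, breaking ties arbitrarily. Set the others to zero, and call the result $\tilde\Theta$. Let $\tilde\beta$ minimize $|\mathbf b-\tilde\Theta\hat{\mathbf c}_{0,0}|_\infty$ over $|\mathbf b|_2\le L$.

The other folds give estimates of $A$ and $g$ at every bandwidth:

$$\hat A_{f,l}=I-\tilde\Theta\hat\Sigma_{f,l}\quad(1\le f<R),\qquad \hat g_l=\tilde\Theta(\hat{\mathbf c}_{R,l}-\hat\Sigma_{R,l}\tilde\beta).$$

For $q\le r$, let

$$\Xi_q=\frac{m\Lambda^{2q-1}}{p^{q-1}},\qquad J_q=\min\Big\{\bar J,\Big\lfloor\frac{\log_2\Xi_q}{2\alpha+1}\Big\rfloor\Big\},$$

$$U_q=\sum_{l_1+\dots+l_q\le J_q}\mathbf u_j^\top\,\nabla\hat A_{1,l_1}\cdots\nabla\hat A_{q-1,l_{q-1}}\,\nabla\hat g_{l_q}. \tag{5}$$

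The subject-level statistic and the group estimate are

$$\hat\beta_j(t)=\tilde\beta_j+\sum_{q=1}^rU_q,\qquad \hat\mu_j(t)=\frac1m\sum_{k=1}^m\hat\beta_j^{(k)}(t). \tag{6}$$

The second level is a one-sample $t$-test on the numbers $\hat\beta_j^{(k)}(t)$. Their sample standard deviation is denoted by $\hat\sigma_j(t)$. Each subject requires $p+1$ convex programs and $O(\log^rn)$ matrix products.

## 3 Asymptotic results

Throughout, $n\ge n_0$ and $\Lambda^2\le\min(n,p)$. Every subject satisfies the following assumptions.

1. **Error.** The sequence $(e_i)$ is independent of the predictors, and $\mathbb Ee_i^2\le L$.
2. **Predictors.** The $\mathbf x_i\sim N(0,\Sigma(t_i))$ are independent.
3. **Smoothness.** Every entry of $\beta(\cdot)$ and $\Theta(\cdot)$ has Hölder norm at most $L$.
4. **Boundedness.** For all $t$, $|\beta(t)|_2\le L$, $|\beta(t)|_0\le s$, and the eigenvalues of $\Sigma(t)$ lie in $[1/L,L]$.
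5. **Predictor graph.** For all $t$, each row of $\Theta(t)$ has at most $d$ nonzero entries, and $\|\Sigma(t)\|\le L$.

Assumption 1 covers the short-memory, long-memory and heavy-tailed errors of [9], and their covariance need not be known. Supports may change with time and from one subject to another. The value $s=p$ is allowed, and no constant depends on $s$. The degree condition in Assumption 5 holds when one node of a bounded-degree Gaussian network is regressed on the others. Both designs simulated in [9] satisfy Assumption 5.

**Theorem 3.1 (Subject-level statistic).** *Under Assumptions 1–5, for all $j$, $t$ and $m\ge1$,*

$$|\mathbb E\hat\beta_j(t)-\beta_j(t)|\le C\psi,\qquad \mathbb E\{\hat\beta_j(t)-\beta_j(t)\}^2\le Cm\psi^2 .$$

*Remark 1.* The sum (5) restricts the product of the $q$ bandwidths. If all factors used one bandwidth $2^{-l}h_0$, the bias bound would fall like $2^{-\alpha l}$ while the variance bound would grow like $2^{ql}$. The exponent $\kappa$ in the third term of (2) would then become $\alpha/(2\alpha+r)$ as a function of $m$.

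Define the minimax risks

$$\mathcal R_{\rm avg}=\inf_{\hat\mu}\sup\mathbb E|\hat\mu_j(t)-\bar\beta_j(t)|,\qquad \mathcal R_{\rm pop}=\inf_{\hat\mu}\sup\mathbb E|\hat\mu_j(t)-\mu_j(t)| .$$

The infima run over all estimators that use the raw data of all subjects. Both suprema run over $j\le p$ and $t\in[0,1]$. The first also runs over all $m$-tuples of subjects satisfying the assumptions. The second runs over all distributions on such subjects, from which $m$ are drawn independently.

**Theorem 3.2 (Minimax rate).** *Let Assumptions 1–5 hold with $s,d\ge R$.*

*(i) For all $m\ge1$,*

$$c\Lambda^{-R}\psi\le\mathcal R_{\rm avg}\le C\psi,\qquad c(m^{-1/2}+\Lambda^{-R}\psi)\le\mathcal R_{\rm pop}\le C(m^{-1/2}+\psi).$$

*(ii) Suppose $\log p/\log n\to\zeta\in(0,\infty)$ and $\log m/\log n\to\nu\in[0,\infty)$, with $\nu/\zeta\notin\{1,\dots,R-1\}$. Then*

$$\mathcal R_{\rm avg}\asymp\psi,\qquad \mathcal R_{\rm pop}\asymp m^{-1/2}+\psi,$$

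*with constants that may also depend on $(\zeta,\nu)$.*

*The estimator (6) attains the upper bounds. The lower bounds hold already for iid $N(0,1)$ errors. Those for $\mathcal R_{\rm pop}$ also bound the worst-case expected length of any uniformly valid 90% confidence interval for $\mu_j(t)$.*

**Example 3.1.** Take $\alpha=2$, the smoothness used in [9], and $p\ge n$. Up to logarithms, the first steps are as follows.

| Number of subjects | $\mathcal R_{\rm avg}$ |
|---|---|
| $1\le m\le n$ | $(mn)^{-2/5}$ |
| $n\le m\le p$ | $n^{-4/5}$ |
| $p\le m\le np$ | $\{p/(mn^2)\}^{2/5}$ |
| $np\le m\le p^2$ | $n^{-6/5}$ |
| $p^2\le m\le np^2$ | $\{p^2/(mn^3)\}^{2/5}$ |

The pattern continues until the interpolation error $n^{-2}$ is reached at $m=np^3$.

*Remark 2.* The two logarithmic factors in (2) have different origins. On a flat step, the factor is the cost of locating edges among $p$ nodes. On a slope, it comes from the roughly $\Lambda^{r-1}$ ways to share a total time resolution among $r$ edges, so it is due to time variation.

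We next compare the group test with an oracle that observes the true values $\beta_j^{(k)}(t)$. Let $\bar\sigma_j(t)$ be their sample standard deviation.

**Theorem 3.3 (Group inference).** *Let $m\ge2$ iid subjects satisfy Assumptions 1–5.*

*(i) For all $z,K>0$, the interval $\hat\mu_j(t)\pm\{z\hat\sigma_j(t)m^{-1/2}+K\psi\}$ contains the oracle interval $\bar\beta_j(t)\pm z\bar\sigma_j(t)m^{-1/2}$, and extends it by at most $2K\psi$ on each side, with probability at least $1-C(1+z)^2/K^2$.*

*(ii) If $m\to\infty$, $\sqrt m\,\psi\to0$ and $\operatorname{Var}\beta_j^{(1)}(t)$ is bounded away from zero, then*

$$\sqrt m\,\{\hat\mu_j(t)-\mu_j(t)\}/\hat\sigma_j(t)\to N(0,1)\quad\text{in distribution}.$$

*(iii) A median-of-means version $\check\mu$ of $\hat\mu$ satisfies, with probability at least $1-1/n$,*

$$\max_{j\le p}\sup_{t\in[0,1]}|\check\mu_j(t)-\mu_j(t)|\le C\sqrt\Lambda\,(m^{-1/2}+\psi).$$

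Part (iii) gives a confidence band that controls the familywise error over all coordinates and all times. By Theorem 3.2, its width is optimal up to logarithms when $s,d\ge R$.

The condition in part (ii) is sharp in its exponent. For $p=n^\zeta$ and $m=n^\nu$, comparing the terms of (2) with $m^{-1/2}$ gives the critical value

$$\nu^*(\zeta)=\min_{1\le q\le R}\max\{2\kappa q,\ 2\alpha(q-(q-1)\zeta)\}.$$

If $\nu<\nu^*$, then $\sqrt m\,\psi\to0$. If $\nu>\nu^*$, then $\sqrt m\,\mathcal R_{\rm pop}\to\infty$. For $\alpha=2$, the value $\nu^*$ is $4$ when $\zeta\le1$, $12/5$ when $6/5\le\zeta\le7/5$, and $8/5$ when $\zeta\ge8/5$.

The statistic $\hat\beta_j(t)$ can have a large variance. The next result shows that this is the price of a small bias.

**Theorem 3.4 (Bias and variance at the first level).** *Let $2\le q\le R\le\min(s,d)$. Suppose that a statistic $T$ of one subject's data satisfies $|\mathbb ET-\beta_j(t)|\le cn^{-q\kappa}$ under every model allowed by Assumptions 1–5. Then*

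$$\operatorname{Var}T\ge c\,p^{q-1}n^{-2q\kappa}$$

*under the model with $\beta=0$, $\Sigma=I$ and iid $N(0,1)$ errors.*

Take $q=2$ and $p/n^{2\kappa}\to\infty$. Any estimator with the optimal individual mean squared error $O(n^{-2\kappa})$ then has worst-case bias at least $cn^{-2\kappa}$. Its average stays on the first step for every $m$.

Finally, sparsity of the coefficients cannot replace Assumption 5.

**Theorem 3.5 (Unrestricted predictor graph).** *Impose only Assumptions 1–4, with $s=1$. For every $B>0$, if $p\ge n^2$, $m\le p^B$ and $n$ is large enough, then*

$$\mathcal R_{\rm pop}\ge c\,n^{-2\kappa}/\log(2m),\qquad c=c(\alpha,L,B)>0 .$$

## 4 Discussions

Under Assumptions 1–5, one number per subject is enough for rate-optimal group inference at a point. The order of debiasing that it needs is about $1+\log m/\log p$, up to a maximum of $2\alpha+1$.

Several questions remain. We treat the degree $d$ as fixed and do not know the sharp dependence on a growing $d$. At the critical ratios excluded in Theorem 3.2(ii), a logarithmic gap remains. The errors may have long memory, but the folds require predictors that are independent over time, so autocorrelated fMRI predictors are not covered as they stand. The procedure uses $(\alpha,L,d)$, and the constant in the band is conservative. We have not studied adaptation or finite-sample performance.

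## 5 Proof

### Proof of Theorem 3.1

Let $\mathcal G$ be the $\sigma$-field generated by all the errors and by the predictors of fold 0. Given $\mathcal G$, the pilots are fixed and the $q$ factors in each term of (5) are independent. Put

$$Z=1+\|\tilde\Theta-\Theta(t)\|/\delta,\qquad Y=1+|\tilde\beta-\beta(t)|_\infty/\delta .$$

By Lemma S.2, $\|\tilde\Theta\|\le C$, $Z\delta\le C$ and $\mathbb E(Z^{2R}Y^2)\le C$. Moreover, $Z$ is independent of the errors. Define

$$\psi_q=\Lambda^{q-1}\delta^q\Xi_q^{-\kappa}=\Lambda^{(q-1)(1-\kappa)}\{p^{q-1}/(mn^q)\}^\kappa .$$

This sequence is geometric in $q$, so $\psi_q\le\max(\psi_1,\psi_r)\le\psi$ for $q\le r$.

*Conditional bias.* For $l\le\bar J$, let $A_{f,l}$ and $g_l$ be the conditional means of $\hat A_{f,l}$ and $\hat g_l$. For $l>\bar J$, set $A_{f,l}=A$ and $g_l=g$. On fold $R$ we have $\mathbb E(\mathbf x_ie_i\mid\mathcal G)=0$. Hence

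$$g_l=\tilde\Theta\sum_iw_{R,l}(i)\Sigma(t_i)(\beta(t_i)-\tilde\beta),\qquad l\le\bar J .$$

Lemma S.1, (4) and $|\tilde\beta|_2\le L$ give, for all $l\ge0$,

$$\|\nabla A_{f,l}\|\le CZ\delta2^{-\alpha l},\qquad |\nabla g_l|_\infty\le CY\delta2^{-\alpha l},\qquad |g_l|_2\le C. \tag{7}$$

The sum of $\nabla A_{1,l_1}\cdots\nabla g_{l_q}$ over all indices equals $A^{q-1}g$. There are at most $(k+1)^{q-1}$ indices with $l_1+\dots+l_q=k$. Summing over $k>J_q$ gives

$$|\mathbb E(U_q\mid\mathcal G)-\mathbf u_j^\top A^{q-1}g|\le CZ^{q-1}Y\,(J_q+1)^{q-1}\delta^q2^{-\alpha J_q}.$$

If $J_q<\bar J$, the deterministic factor is at most $C\psi_q$. If $J_q=\bar J$, it is at most $C(\delta\log n)^{q-1}n^{-\alpha}\le Cn^{-\alpha}$. The remainder in (3) has sup norm at most $CZ^rY\delta^{r+1}$. Therefore

$$|\mathbb E(\hat\beta_j(t)\mid\mathcal G)-\beta_j(t)|\le CZ^RY\psi . \tag{8}$$

Taking expectations proves the bias bound.

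*Conditional variance.* By telescoping, $U_q-\mathbb E(U_q\mid\mathcal G)=\sum_{k=1}^qU_{q,k}$. In $U_{q,k}$ the first $k-1$ factors are unchanged, the $k$th is centered, and the later ones are replaced by their conditional means. Summing first over the later indices gives

$$U_{q,k}=\sum_{\mathbf l}\mathbf u_j^\top\nabla\hat A_{1,l_1}\cdots\nabla\hat A_{k-1,l_{k-1}}\sum_i\nabla w_{l_k}(i)\,\xi_{i,\mathbf l}.$$

Here $\mathbf l=(l_1,\dots,l_k)$ runs over $|\mathbf l|_1\le J_q$. The weights belong to fold $k$ if $k<q$, and to fold $R$ if $k=q$.

If $k=q$, then $\xi_{i,\mathbf l}$ is the centered version of $\tilde\Theta\mathbf x_i(y_i-\mathbf x_i^\top\tilde\beta)$. If $k<q$, then $\xi_{i,\mathbf l}=-\tilde\Theta(\mathbf x_i\mathbf x_i^\top-\Sigma(t_i))\gamma_{\mathbf l}$, where

$$\gamma_{\mathbf l}=\sum_{l_{k+1}+\dots+l_{q-1}\le J_q-|\mathbf l|_1}\nabla A_{k+1,l_{k+1}}\cdots\nabla A_{q-1,l_{q-1}}\,g_{J_q-l_1-\dots-l_{q-1}} .$$

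By (7), $|\gamma_{\mathbf l}|_2\le C$. In both cases the $\xi_{i,\mathbf l}$ are conditionally centered and independent over $i$, with

$$\|\mathbb E(\xi_{i,\mathbf l}\xi_{i,\mathbf l'}^\top\mid\mathcal G)\|_2\le C(1+e_i^2).$$

By (4),

$$\sum_i|\nabla w_{f,l}(i)\nabla w_{f,l'}(i)|\le C2^{l\wedge l'}/N_0 . \tag{9}$$

For $\mathbf x\sim N(0,\Sigma)$ and any matrix $M$,

$$\mathbb E(\mathbf x\mathbf x^\top-\Sigma)M(\mathbf x\mathbf x^\top-\Sigma)=\Sigma M^\top\Sigma+\operatorname{tr}(M\Sigma)\Sigma .$$

Combine this identity with (7), (9) and $\delta^2=\Lambda/N_0\le p/N_0$. For every $\mathcal G$-measurable $M$ we obtain

$$\|\mathbb E(\nabla\hat A_{f,l}\,M\,\nabla\hat A_{f,l'}^\top\mid\mathcal G)\|_2\le CZ^2\|M\|_2\,p\,2^{l\wedge l'}/N_0 .$$

Now expand $U_{q,k}^2$ and integrate the folds one at a time, starting with the centered factor. Since $\mathbb E\{Z^{2R}(1+e_i^2)\}\le C$,

$$\mathbb EU_{q,k}^2\le\frac{Cp^{k-1}}{N_0^k}\sum_{\mathbf l,\mathbf l'}\prod_{f=1}^k2^{l_f\wedge l_f'} .$$

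The product equals $2^{(|\mathbf l|_1+|\mathbf l'|_1-|\mathbf l-\mathbf l'|_1)/2}$. By the inequality $2ab\le a^2+b^2$, the double sum is at most $C\sum_{\mathbf l}2^{|\mathbf l|_1}\le C\Lambda^{k-1}2^{J_q}$. Since $p\ge\Lambda^2$, we have $J_q\le J_k$. Thus

$$\mathbb EU_{q,k}^2\le Cp^{k-1}\delta^{2k}\Lambda^{-1}\Xi_k^{1/(2\alpha+1)}=Cm\psi_k^2\le Cm\psi^2 .$$

Together with (8), this proves the second bound. ∎

### A family of hidden paths

All the lower bounds take $j=1$ and iid $N(0,1)$ errors. Fix a $C^\infty$ function $\phi$ with $0\le\phi\le1$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Put $\phi_h(\tau)=\phi((\tau-t)/h)$.

For $q\ge1$, choose disjoint blocks $B_1,\dots,B_{q-1}\subset\{2,\dots,p\}$ of size $\lfloor(p-1)/q\rfloor$. Let $v_0=\mathbf u_1$. Let $v_1,\dots,v_{q-1}$ be independent, symmetrically distributed unit vectors, with $v_l$ supported on $B_l$. Write $V=(v_0,\dots,v_{q-1})$.

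Let $a_1,\dots,a_q$ be functions of time, called *profiles*. They may be random but are independent of $V$. We require $|a_l|\le\bar a_l\le1/10$ for constants $\bar a_l>0$. We also require all profiles to vanish outside a fixed interval containing at most $N$ design points, where $N\ge1$.

Let $T(\tau)$ be the symmetric tridiagonal $q\times q$ matrix with zero diagonal and off-diagonal entries $a_1(\tau),\dots,a_{q-1}(\tau)$. Define two priors on subjects by

$$\Sigma=I+VTV^\top,\qquad \beta=\pm a_qV(I+T)^{-1}\mathbf u_q . \tag{10}$$

Then $\operatorname{Cov}(\mathbf x,y)=\pm a_qv_{q-1}$. The covariances thus form a path with $q$ edges from the first predictor to the response. By Cramer's rule,

$$\beta_1(t)=\pm(-1)^{q-1}\frac{a_1(t)\cdots a_q(t)}{\det(I+T(t))},\qquad 1\le\frac1{\det(I+T(t))}\le1+C\max_l\bar a_l^2 . \tag{11}$$

Let $F_\pm$ be the marginal densities of one subject's data under the two priors. Let $F_0$ be the density when $\beta=0$ and $\Sigma=I$, and put

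$$\chi=\int(F_+-F_-)^2/F_0 .$$

Call the path *sparse* if each $v_l$ is uniform on $\{\pm\mathbf u_k:k\in B_l\}$. In that case $\Theta-I$ and $\beta$ are supported on $q$ coordinates. The Hölder norm is submultiplicative up to a constant. The Neumann series for $(I+T)^{-1}$ therefore shows that Assumptions 1–5 hold if $q\le\min(s,d)$ and the profiles have Hölder norm below a small constant.

### Proof of Theorem 3.2

Given the subjects' parameters, Theorem 3.1 and independence yield

$$\mathbb E\{\hat\mu_j(t)-\bar\beta_j(t)\}^2\le C\psi^2 . \tag{12}$$

Also $\mathbb E\{\bar\beta_j(t)-\mu_j(t)\}^2\le L^2/m$. This proves the upper bounds. For the lower bounds, take $t$ midway between two design points. Below, $c_1$ is a sufficiently small constant.

*Step 1: the classical terms.* Take $\Sigma=I$. The curves $\beta=\pm c_1n^{-\alpha}\phi_{1/(2n)}\mathbf u_1$ vanish at all design points, so both risks are at least $cn^{-\alpha}$.

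Next let $\beta\equiv\mathbf u_1$ with probability $1/2\pm c_1m^{-1/2}$, and $\beta\equiv0$ otherwise. The two data laws are within total variation $1/4$, so $\mathcal R_{\rm pop}\ge cm^{-1/2}$.

*Step 2: one time scale.* Let $q\le R$ and $h=(x/n)^{1/(2\alpha+1)}$, where $x>0$ is such that $1/n\le h\le1$. Use a sparse path with $a_l=c_1h^\alpha\phi_h$ for all $l$, and $N=3nh$. Then $N\bar a_l^2=3c_1^2x$. Under each prior, $\beta_1(t)$ is a constant. By (11) and Lemma S.3(i),

$$|\beta_1(t)|\ge c_1^q(x/n)^{q\kappa},\qquad \chi\le Cc_1^{2q}x^qe^{9qc_1^2x}p^{1-q}. \tag{13}$$

Choose $x^q=\min(1,p^{q-1}/m)$. Lemma S.4 shows that both risks are at least

$$c\,\big\{n^{-q}\min(1,p^{q-1}/m)\big\}^\kappa . \tag{14}$$

If this choice gives $h<1/n$, then (14) is at most $cn^{-\alpha}$ and follows from Step 1.

Apply (14) with $q=1$ and $q=r$. If $r<R$, then $m<p^r$, and we also apply it with $q=r+1$. If $r=R$, then $(r+1)\kappa>\alpha$, and Step 1 covers the last term of (2) up to its logarithm. All powers of $\Lambda$ in (2) are at most $R$. This proves (i).

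*Step 3: the logarithm on a flat step.* Assume the scaling in (ii). Then $r$ is eventually constant and $\Lambda\asymp\log p\asymp\log n$. If $r=R$, the last term of (2) is $o(n^{-\alpha})$.

If $r<R$, then $m\le p^{r-\epsilon}$ for some $\epsilon>0$. In (13), take $q=r+1$, $x=\log p$ and $c_1^2\le\epsilon/(18q)$. Then $m\chi\le C(\log p)^qp^{-\epsilon/2}\to0$. By Lemma S.4, both risks are at least $c(\Lambda/n)^{(r+1)\kappa}$.

*Step 4: the logarithm on a slope.* It remains to prove the lower bound $c\psi_q$ for $q=r\ge2$. By Step 1 we may assume $\psi_q\ge n^{-\alpha}$. The scaling gives $m\ge n^\epsilon p^{q-1}$ for some $\epsilon>0$.

For a small constant $\eta>0$, put

$$J=\lfloor\eta\log_2n\rfloor,\qquad M=\binom{J+q-1}{q-1},\qquad H=\Big(\frac{p^{q-1}}{Mmn^q}\Big)^{1/(2\alpha+1)},\qquad h=(2^JH)^{1/q}.$$

Then $M\asymp\Lambda^{q-1}$ and $MH^\alpha\asymp\psi_q$. It follows that $H\ge\Lambda^{-C}/n$, so $h\ge n^{-2/3}$ for large $n$. Also

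$$(nh^{2\alpha+1})^q\le n^{\eta(2\alpha+1)-\epsilon}.$$

Set $N=3nh$. We can therefore fix $\eta$ so small that $2^{-J}h\ge1/n$ and

$$2^{J(2\alpha+1)}\big(nh^{2\alpha+1}+N^{-1}+h^{2\alpha}+m^{-1}\big)\to0 . \tag{15}$$

Let $\theta,\varphi_1,\dots,\varphi_{q-1}$ be independent and uniform on $[0,2\pi]$. Let $\varphi_q=-J\theta-\varphi_1-\dots-\varphi_{q-1}$. Use a sparse path with the profiles

$$a_l=c_1\sum_{k=0}^J\cos(k\theta+\varphi_l)\,(2^{-k}h)^\alpha\,\phi_{2^{-k}h}.$$

These are bounded by $\bar a=Cc_1h^\alpha$. The derivatives of the summands are nonzero on disjoint dyadic annuli around $t$, so

$$|a_l^{(\underline\alpha+1)}(\tau)|\le Cc_1|\tau-t|^{\alpha-\underline\alpha-1}.$$

Integrating this bound shows that each $a_l$ has Hölder norm at most $Cc_1$.

Expand the cosines into exponentials, and average first over the phases and then over $\theta$. This gives

$$\mathbb E\prod_{l=1}^q\cos(k_l\theta+\varphi_l)=2^{1-q}\,\mathbf 1\{k_1+\dots+k_q=J\}. \tag{16}$$

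Hence $\mathbb E\prod_la_l(t)=2^{1-q}c_1^qMH^\alpha$. Note that $\bar a^q\le C2^{J\alpha}H^\alpha$. By (11) and (15), the two priors give $\beta_1(t)$ opposite means of size $\rho\asymp MH^\alpha$, and variances $O(\bar a^{2q})=o(m\rho^2)$.

Write $\langle a,a'\rangle=\sum_ia(t_i)a'(t_i)$, and let $(a_l')$ be an independent copy of the profiles. We have

$$0\le\langle\phi_{2^{-k}h},\phi_{2^{-k'}h}\rangle\le3nh\,2^{-(k+k'+|k-k'|)/2}.$$

By (16),

$$\mathbb E\prod_l\langle a_l,a_l'\rangle\le Cc_1^{2q}H^{2\alpha}\,n^qH\sum_{|\mathbf k|_1=|\mathbf k'|_1=J}2^{-|\mathbf k-\mathbf k'|_1/2}\le Cc_1^{2q}Mn^qH^{2\alpha+1}=Cc_1^{2q}\frac{p^{q-1}}m .$$

Now apply Lemma S.3(ii), with $\xi=N\bar a^2\le Cnh^{2\alpha+1}$. Since $\xi^q\le C2^{J(2\alpha+1)}p^{q-1}/m$, the remainder terms in that lemma are $o(p^{q-1}/m)$ by (15). Thus $m\chi\le Cc_1^{2q}+o(1)$. Lemma S.4 gives the lower bound $c\rho\asymp\psi_q$, which completes (ii).

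*Confidence intervals.* Each step produces two population laws whose data laws are within total variation $1/4$. Under either law, a uniformly valid 90% interval contains both means with probability at least $1-0.2-0.25$. Its expected length is therefore at least $0.55$ times their distance. ∎

### Proof of Theorem 3.3

The sample standard deviation is a seminorm of the sample. By Theorem 3.1,

$$\mathbb E\{\hat\sigma_j(t)-\bar\sigma_j(t)\}^2\le\frac1{m-1}\sum_k\mathbb E\{\hat\beta_j^{(k)}(t)-\beta_j^{(k)}(t)\}^2\le Cm\psi^2 .$$

With (12) and Chebyshev's inequality, this proves (i). The same two bounds reduce (ii) to the central limit theorem and the law of large numbers for the bounded variables $\beta_j^{(k)}(t)$.

For (iii), take a grid of mesh $n^{-\lceil\alpha\rceil}$. Each $\mu_j$ varies by at most $Cn^{-\alpha}$ between neighboring grid points. Let $G=\lceil8(\lceil\alpha\rceil+2)\Lambda\rceil$. If $m<G$, the claim holds with $\check\mu=0$.

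Otherwise divide the subjects into $G$ groups of size at least $m/(2G)$. At each grid point, let $\check\mu_j$ be the median of the $G$ group averages of $\hat\beta_j^{(k)}$. Extend it to $[0,1]$ from the nearest grid point. Each group average has mean squared error at most $CG(m^{-1}+\psi^2)$. By the inequalities of Chebyshev and Hoeffding, the median errs by more than $C\sqrt G(m^{-1/2}+\psi)$ with probability at most $e^{-G/8}$. A union bound over coordinates and grid points finishes the proof. ∎

### Proof of Theorem 3.4

Use (13) with $x=1$. The two priors have $\beta_1(t)=\pm\rho$, with $\rho\ge c_1^qn^{-q\kappa}$, and $\chi\le Cp^{1-q}$. If the bias of $T$ is at most $\rho/2$, the Cauchy–Schwarz inequality gives

$$\rho^2\le\Big\{\int(T-\mathbb E_0T)(F_+-F_-)\Big\}^2\le\chi\operatorname{Var}_0T .\qquad∎$$

### Proof of Theorem 3.5

Constants in this proof may depend on $B$. Let $q=\lceil4B\rceil+3$, $h=n^{-1/(2\alpha+1)}$ and $N=3nh=3n^{2\kappa}$. Let $K=\lceil C_1N\rceil$, where $C_1\ge1$ is a large constant.

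*A path with strong edges.* Choose $K$ disjoint cells in each block $B_l$, of common size $P\asymp p/K$. Since $p\ge n^2$, we have $P\ge K$ for large $n$. Independently in each cell, give $v_l$ one entry $\pm K^{-1/2}$, with uniform position and sign. Take $a_1=\dots=a_{q-1}=\phi_h/10$ and $a_q=b\phi_h$, with $b>0$ small.

The overlap $\omega_l$ of two independent copies of $v_l$ satisfies $|\omega_l|\le X/K$, where $X\sim\mathrm{Bin}(K,1/P)$. Hence

$$\mathbb E\,\omega_l^2e^{N|\omega_l|}\le K^{-2}\,\mathbb E(e^{3X}-1)\le C/(KP)\le C/p .$$

By Lemma S.3(i), for all small $b$ and large $n$,

$$\int|F_+-F_-|\le\chi^{1/2}\le Cb\sqrt N(N/p)^{(q-1)/2}\le b/m . \tag{17}$$

Write the coefficient vector in (10) as $\pm b\sum_kc_kg_k\mathbf u_k$. Here $c_1=1$, $c_k=K^{-1/2}$ on the supports of $v_1,\dots,v_{q-1}$, and $c_k=0$ elsewhere. Up to sign, each $g_k$ is one of $q$ fixed smooth functions of $(\tau-t)/h$, vanishing for $|\tau-t|\ge h$. We have $\sum_kc_k\le q\sqrt K$, $|g_k|\le2$ and $|g_1(t)|\ge10^{1-q}$.

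Let $F_{V,k}(z)$ be the data density for the covariance in (10) and the 1-sparse coefficient $zg_k\mathbf u_k$. Divide (17) by $2b$ and let $b\to0$. The chain rule and Fatou's lemma give

$$\Big\|\mathbb E_V\sum_kc_kF_{V,k}'(0)\Big\|_{L^1}\le1/m . \tag{18}$$

*Replacing derivatives by priors.* We use moment matching, in the spirit of [16]. The density $F_{V,k}(z)$ is pointwise entire in $z$. Let $z_0=c_2N^{-1/2}$, with $c_2$ small. For complex $|z|\le2z_0$,

$$\|F_{V,k}(z)\|_{L^1}=\mathbb E\exp\Big\{\tfrac12(\operatorname{Im}z)^2\sum_ig_k(t_i)^2x_{ik}^2\Big\}\le2 .$$

By Cauchy's estimates, its Taylor polynomial of degree $D$ has $L^1$ error at most $2^{1-D}$ on $[-z_0,z_0]$.

Bernstein's inequality states that $|Q'(0)|\le(D/z_0)\sup_{[-z_0,z_0]}|Q|$ for every polynomial $Q$ of degree at most $D$. By the Hahn–Banach theorem, there is a signed measure $\lambda$ on $[-z_0,z_0]$, of total variation at most $D/z_0$, with $\int Q\,d\lambda=Q'(0)$ for all such $Q$. Take $D=\lceil\log_2(8m)\rceil$.

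Define a signed measure $\varpi$ on subjects by averaging over $V$, summing over $k$ with weights $c_k$, and integrating the subject $(\Sigma,zg_k\mathbf u_k)$ against $\lambda(dz)$. It has total mass zero and total variation at most

$$W=q\sqrt KD/z_0\asymp N\log(2m).$$

It integrates $\beta_1(t)$ to $g_1(t)$. By (18), it integrates the data density to a function of $L^1$ norm at most $1/m+2^{1-D}W$.

Complete the positive and negative parts of $\varpi/W$ to probability measures, by adding the same mass at one subject with $\beta=0$ and a covariance of the form (10). The two population means differ by $|g_1(t)|/W\ge cn^{-2\kappa}/\log(2m)$. The one-subject densities are within $1/(2m)$ in $L^1$. The laws of all $m$ subjects are therefore within total variation $1/4$.

*Checking the assumptions.* For $C_1$ large and $c_2$ small, the coefficients and all entries of $\Theta-I$ other than the $(1,1)$ entry have Hölder norm at most 1. To deal with that entry, multiply the first predictor by $\Theta_{11}(\tau)^{1/2}\in[1,\sqrt{5/4}]$. This factor is a fixed smooth function of $(\tau-t)/h$ and does not depend on $V$, so total variation distances are unchanged. The new $(1,1)$ entry equals 1. The other Hölder bounds and the gap between the means change by bounded factors, which $C_1$ and $c_2$ absorb. The eigenvalues of the new covariance lie in $[4/5,3/2]$. Thus Assumptions 1–4 hold with $s=1$, and the two-point bound proves the theorem. ∎

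## Supplementary Material

### Additional technical lemmas

**Lemma S.1.** *Let $\mathbf c=\Sigma\beta$. Under Assumptions 3–5, for $l\le\bar J$,*

$$\Big\|\sum_iw_{f,l}(i)\Sigma(t_i)-\Sigma(t)\Big\|+\Big|\sum_iw_{f,l}(i)\mathbf c(t_i)-\mathbf c(t)\Big|_\infty\le Ch_l^\alpha .$$

*Proof.* As in [9, 25], pointwise sparsity passes to derivatives. Suppose an entry of $\Theta$ has a nonzero derivative of order at most $\underline\alpha$ at $\tau$. By Taylor's theorem, it is nonzero on a punctured neighborhood of $\tau$ in $[0,1]$. Each row therefore has at most $d$ such entries.

It follows that $\Theta$ has Hölder norm at most $2dL$ with respect to $\|\cdot\|$. Now use $\|\Sigma\|\le L$ and the identity

$$\Sigma(\tau)-\Sigma(\tau')=\Sigma(\tau)\{\Theta(\tau')-\Theta(\tau)\}\Sigma(\tau').$$

When $\alpha>1$, also differentiate $\Sigma'=-\Sigma\Theta'\Sigma$ repeatedly. This shows that $\Sigma$ has bounded Hölder norm with respect to $\|\cdot\|$. By the Leibniz rule, $\mathbf c$ has bounded Hölder norm with respect to $|\cdot|_\infty$. Taylor's formula, polynomial reproduction and (4) give the claim. ∎

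**Lemma S.2.** *Under Assumptions 1–5, $\|\tilde\Theta\|\le d^2L$ and $\mathbb E(Z^{2R}Y^2)\le C$.*

*Proof.* We omit the argument $t$. Let $\epsilon=|\hat\Sigma_{0,0}-\Sigma|_\infty$. The $j$th column of $\Theta$ is feasible, with objective value at most $dL\epsilon$. The minimizer $\theta$ thus satisfies $|\Sigma\theta-\mathbf u_j|_\infty\le2dL\epsilon$. Multiplying by $\Theta$ shows that its entrywise error is at most $\epsilon'=2d^2L^2\epsilon$.

Suppose that an entry in the support of $\Theta$ is discarded. Then some entry outside the support, in the same row or column, has an estimate at least as large in absolute value. The discarded true entry therefore has absolute value at most $2\epsilon'$. Hence $\|\tilde\Theta-\Theta\|\le4d\epsilon'$. Each row and column of $\tilde\Theta$ has at most $d$ nonzero entries, bounded by $dL$, so $\|\tilde\Theta\|\le d^2L$.

Since $\beta$ is feasible in the definition of $\tilde\beta$,

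$$|\tilde\beta-\beta|_\infty\le2|\tilde\Theta\hat{\mathbf c}_{0,0}-\Theta\mathbf c|_\infty\le C(\epsilon+\epsilon_1+\epsilon_2),$$

where

$$\epsilon_1=\Big|\sum_iw_{0,0}(i)\mathbf x_i\mathbf x_i^\top\beta(t_i)-\mathbf c\Big|_\infty,\qquad \epsilon_2=\Big|\sum_iw_{0,0}(i)\mathbf x_ie_i\Big|_\infty .$$

The products in $\epsilon$ and $\epsilon_1$ are uniformly subexponential. Apply Bernstein's tail inequality, a union bound, (4) and Lemma S.1. For each fixed $k$, the $L^k$ norms of $\epsilon$ and $\epsilon_1$ are at most $C_k(\delta+\sqrt{\Lambda/N_0}+\Lambda/N_0)\le3C_k\delta$.

Given the errors, $\epsilon_2$ is a maximum of absolute values of $p$ centered Gaussian variables, and the law of $Z$ is unchanged. The conditional Cauchy–Schwarz inequality gives

$$\mathbb E(Z^{2R}\epsilon_2^2\mid e)\le C\Lambda\sum_iw_{0,0}(i)^2e_i^2 .$$

The right side has mean at most $C\Lambda/N_0=C\delta^2$. ∎

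The next lemma is the source of the powers of $p$ in (2). Its use for a bias–variance bound in Theorem 3.4 follows the change-of-expectation approach of [11]. Primes denote an independent copy, and $C$ may depend on $q$.

**Lemma S.3.** *In the construction (10), let $\omega_l=v_l^\top v_l'$.*

*(i) In general,*

$$\chi\le C\,N\bar a_q^2\,e^{3N\bar a_q^2}\prod_{l=1}^{q-1}N\bar a_l^2\,\mathbb E\big(\omega_l^2e^{2N\bar a_l^2|\omega_l|}\big).$$

*(ii) If the path is sparse, all $\bar a_l$ equal $\bar a$, and $\xi=N\bar a^2\le1/100$, then*

$$\chi\le Cp^{1-q}\Big\{\mathbb E\prod_{l=1}^q\langle a_l,a_l'\rangle+\xi^{q+2}+\frac{\xi^q}N\Big\}.$$

*Proof.* Append to $V$ the column $v_q=\pm\mathbf u_{p+1}$, which represents the response, and call the result $\tilde V$. The covariance of $(\mathbf x_i,y_i)$ is $I+\tilde VS_i\tilde V^\top$. Here $S_i$ is the weighted adjacency matrix of the path $0,1,\dots,q$, with edge weights $a_l(t_i)$. It also has a loop at $q$, of weight $a_q^2[(I+T)^{-1}]_{qq}\in[0,2\bar a_q^2]$.

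Put $\omega_0=1$, and let $\omega_q$ be the product of the signs in the two copies. Then $Q=\tilde V^\top\tilde V'=\operatorname{diag}(\omega_0,\dots,\omega_q)$. For symmetric $E$ and $E'$ of spectral norm below 1, the Gaussian densities satisfy

$$\int\frac{N(0,I+E)\,N(0,I+E')}{N(0,I)}=\det(I-EE')^{-1/2}.$$

For two fixed subjects with data densities $F$ and $F'$, this gives

$$\int\frac{FF'}{F_0}=\exp\Big\{\sum_i\sum_{k\ge1}\frac{\operatorname{tr}(S_iQS_i'Q)^k}{2k}\Big\}=:G . \tag{19}$$

Each trace is a sum over closed walks of even length. Such a walk crosses every edge equally often in the two directions, and so uses the loop an even number of times. Hence $G$ is a power series in the variables

$$z_l=\omega_{l-1}\omega_l,\qquad l=1,\dots,q,$$

with coefficients depending only on the profiles. In absolute value, these coefficients are dominated by those of

$$\bar G(z)=\det\{I-\bar S(z)^2\}^{-N/2},$$

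where $\bar S(z)$ has edge weights $\bar a_l\sqrt{z_l}$ and loop weight $2\bar a_q^2$.

Expanding the square in $\chi$ gives

$$\chi=2\,\mathbb EG|_{\omega_q=1}-2\,\mathbb EG|_{\omega_q=-1}.$$

A monomial $\prod_lz_l^{k_l}$ survives the subtraction only if $k_q$ is odd. The variables $\omega_1,\dots,\omega_{q-1}$ are independent and symmetric. The monomial therefore survives the expectation only if every $k_l+k_{l+1}$ is even. Consequently,

$$\chi=4\,\mathbb E\big[\text{the part of $G$ in which every $k_l$ is odd}\big]_{\omega_q=1}. \tag{20}$$

(i) Every monomial in (20) contains all the $z_l$. For any positive $Z_l\ge|z_l|$, the sum of their absolute values is thus at most $\bar G(Z)\prod_l|z_l|/Z_l$. Take

$$Z_l=|z_l|+\frac1{100N\bar a_l^2}.$$

Then $\|\bar S(Z)\|_2<1/2$, so

$$\log\bar G(Z)\le N\operatorname{tr}\bar S(Z)^2\le q+3N\bar a_q^2+2N\sum_{l<q}\bar a_l^2|\omega_l| .$$

Also $|z_l|/Z_l\le100N\bar a_l^2|z_l|$ and $\prod_l|z_l|=\prod_{l<q}\omega_l^2$. Independence of the $\omega_l$ gives (i).

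(ii) For a sparse path, each monomial in (20) has expectation $\prod_l|B_l|^{-1}\le Cp^{1-q}$. It remains to sum the coefficients of these monomials.

The term $k=1$ of (19), without the loop, contributes the factor

$$G_0=\exp\Big\{\sum_lz_l\langle a_l,a_l'\rangle\Big\}.$$

Its coefficients with all exponents odd sum to

$$\prod_l\sinh\langle a_l,a_l'\rangle=\prod_l\langle a_l,a_l'\rangle+O(\xi^{q+2}).$$

The coefficients of $G-G_0$ are dominated by those of $\bar G-\bar G_0$, where $\bar G_0=\exp(\xi\sum_lz_l)$. Evaluate these series at $Z_l=1/(100\xi)\ge1$. There the edge weights of $\bar S$ are $(100N)^{-1/2}$, and its loop weight is at most $1/N$. Hence $\log\bar G_0=q/100$ and $0\le\log\bar G-\log\bar G_0\le C/N$. The coefficients of $G-G_0$ that contain every $z_l$ therefore have absolute sum at most $C\xi^q/N$. Finally, $\mathbb E\prod_l\langle a_l,a_l'\rangle$ is nonnegative, being the squared norm of $\mathbb E(a_1\otimes\dots\otimes a_q)$. This proves (ii). ∎

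**Lemma S.4.** *Suppose that two priors on admissible subjects give $\beta_1(t)$ the means $\pm\rho$ and variances at most $m\rho^2/100$. If $m\chi\le1/800$, then $\mathcal R_{\rm avg}\ge\rho/8$ and $\mathcal R_{\rm pop}\ge\rho/8$.*

*Proof.* Mix each prior with the subject $(\beta,\Sigma)=(0,I)$, giving that subject weight $1/100$. The two resulting population laws have means $\pm0.99\rho$ and variances at most $m\rho^2/50$.

Both one-subject densities are at least $F_0/100$, so their chi-squared divergence is at most $100\chi$. This also bounds their Kullback–Leibler divergence. By Pinsker's inequality, the laws of $m$ subjects are within total variation $\sqrt{50m\chi}\le1/4$.

By Chebyshev's inequality, under each law $\bar\beta_1(t)$ has the sign of $\mu_1(t)$ and absolute value at least $0.49\rho$, with probability at least $0.92$. For any estimator, the probabilities of a wrong sign under the two laws sum to at least $3/4$. For either target, the two risks therefore sum to at least $0.49\rho\,(0.75-0.16)>\rho/4$. ∎
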